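# A SQUARE-ROOT CRITERION FOR FORCED CHOICES IN MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

The adaptive policy of Fox and Rolph follows the leader among countably many stationary policies, except in rare forced cycles. We ask whether it settles on an optimal policy whenever there is one. For widely spaced forced cycles, and uniformly nondegenerate cycle outcomes with bounded second moments, we give a necessary and sufficient condition on the schedule. If the forced cycles are apportioned in fixed shares $\pi_\delta$, the condition is $\sum\pi_\delta^{1/2}<\infty$.

## 1. Introduction.

In a Markov renewal program, each action governs the next state, the time taken to reach it and the reward earned on the way. Fox and Rolph [4] treat denumerable-state programs in which these distributions are unknown. Their rule cuts the process into cycles at the returns to state 1, and uses in each cycle one member of a countable set $\Lambda$ of stationary policies. About $\log n$ of the first $n$ cycles are forced, that is, assigned in advance. The others go to the policy with the best observed reward rate. The reward per unit time then converges to the supremum $g^*$ of the gain rates. It does not matter how the forced cycles are shared out, provided every policy receives infinitely many.

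Suppose that some policy attains $g^*$. Does the rule end up using such a policy? The gain rates may accumulate at $g^*$, as they do in age replacement. The rule might then pass through an endless succession of nearly optimal policies, each harder to dislodge than the last.

The answer depends on how the forced cycles are shared out. Under the moment, nondegeneracy and spacing assumptions of Section 2, almost every path does one of two things. Either it settles, and its loss is at most about the number of forced cycles, or its loss in $n$ cycles exceeds $n^{1-\varepsilon}$ infinitely often, for every $\varepsilon>0$. We determine exactly which schedules exclude the second alternative. Forcing the policies in the order $1,2,1,3,1,2,1,4,\dots$ works whenever an optimal policy exists. The order $1;\,1,2;\,1,2,3;\dots$ can fail.

Forced choices go back to Robbins [11], and the argument of [4] builds on Mallows and Robbins [9]. The closest result is that of Cowan and Katehakis [2]. They show, for finitely many populations, that the loss of a forced-choice rule is almost surely asymptotic to the cost of its forced choices. We find when this conclusion survives for countably many policies with no gap below the optimum. Lai and Yakowitz [8] allow infinitely many populations, but bound the expected loss of a different rule. Following the leader without repeated forced choices is studied in [1], [7] and [12]. The idea of measuring a population's prospects by the probability that its running mean never crosses a given level is central to [1], and we use it too. Our random walk estimates come from classical fluctuation theory [3].

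## 2. The policy and its loss.

Start in state 1. Under policy $\delta$ a cycle has reward $U$ and length $V>0$. Put
$$\tau_\delta=EV,\qquad g^\delta=EU/EV,\qquad g^*=\sup_{\delta\in\Lambda}g^\delta,\qquad d_\delta=g^*-g^\delta .$$
We call $d_\delta$ the *gap* of $\delta$, and call $\delta$ optimal if $d_\delta=0$.

The forced cycles $1=n_1<n_2<\cdots$ and their policies are fixed in advance. Number the policies $1,2,\dots$ in the order in which they are first forced. Among the first $n$ cycles, let $s(n)$ be the number forced, $s_\delta(n)$ the number in which $\delta$ is forced, and $N_\delta(n)$ the number in which $\delta$ is used. We call $N_\delta(n)$ the *count* of $\delta$ at time $n$.

Let $R_\delta(l)$ and $B_\delta(l)$ be the total reward and length of the first $l$ cycles of $\delta$, and let $r_\delta(l)=R_\delta(l)/B_\delta(l)$. The *leader* at time $n$ maximizes $r_\delta(N_\delta(n))$ among the policies already tried, ties going to the smallest number. Its rate is denoted by $M(n)$. If cycle $n+1$ is not forced it is *free*, and uses this leader.

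ASSUMPTIONS. There is a constant $H$ such that:

1. $EU^2+EV^2\le H$ and $EV\ge 1/H$ for every $\delta\in\Lambda$.
2. $E|U-g^\delta V|\ge 1/H$ for every $\delta\in\Lambda$.
3. Every policy is forced infinitely often, and $n_{j+1}-n_j\ge n_j^{1-o(1)}$.

Assumption 1 follows from the assumptions of [4]. Assumption 2 is new, and Section 5 shows that it cannot be dropped. Assumption 3 allows $n_j=2^{j-1}$, and it implies $s(n)=n^{o(1)}$.

Define
$$\rho(n)=\sum_\delta d_\delta\tau_\delta N_\delta(n),\qquad \rho_0(n)=\sum_\delta d_\delta\tau_\delta s_\delta(n),\qquad W(n)=\sum_\delta s_\delta(n)^{1/2}.$$
The *loss* $\rho(n)$ is the sum of the conditional means of $g^*V-U$ over the first $n$ cycles. Its forced part $\rho_0(n)$ is $O(s(n))$, and $W(n)\le s(n)$.

We say that a path *settles* if nonoptimal policies are used in only $n^{o(1)}$ of the first $n$ cycles and
$$\rho(n)=\rho_0(n)+O\big(W(n)\log^2W(n)\big).\tag{1}$$
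Section 3 shows that almost every other path satisfies
$$\limsup_{n\to\infty}\frac{\log\rho(n)}{\log n}=1.\tag{2}$$
Section 4 shows that the rule settles with probability 1, in every program satisfying the assumptions in which $\sigma$ is optimal, if and only if
$$\limsup_{n\to\infty}\ \sum_{\delta>K}\left(\frac{s_\delta(n)}{s_\sigma(n)}\right)^{1/2}<\infty\quad\text{for some }K.\tag{3}$$

Heuristically, a better policy forced $m$ times displaces a long-standing leader of small gap $z$ with probability of order $zm^{1/2}$. Condition (3) says that $\sigma$ keeps a fixed share of these chances.

## 3. Proof of the dichotomy.

Replacing $U$ by $U-g^*V$ changes neither the choices nor the loss. So we take $g^*=0$ and $g^\delta=-d_\delta$. The gaps are bounded by Assumption 1. We regard the successive outcomes of each policy as drawn in advance, independently for different policies. In this section $c$ and $C$ are positive constants depending only on $H$. "Large" means beyond a threshold that may depend on the path.

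The following observation is used throughout.

(B) *While $M\ge x$, a policy whose count $l$ satisfies $r_\delta(l)<x$ can move to count $l+1$ only by a forced choice.*

We also use the Hájek–Rényi inequality [5]. If $X_k$ are the partial sums of independent centered variables of variance $v$, and $0<x_1\le x_2\le\cdots$, then $P(|X_k|\ge x_k\text{ for some }k)\le v\sum x_k^{-2}$.

LEMMA 1. *Fix $\delta$ and $m\ge1$, and let $S_k=R_\delta(k)-(g^\delta-z)B_\delta(k)$.*

(a) *If $0<z\le1$, the probability that $S_k<-1$ for at most $m$ of the indices $k\le z^{-3}$ is at most $Czm^{1/2}$.*

(b) *Let $z=-d_\delta<0$, so that $S_k=R_\delta(k)$. Let $F_\delta(m)$ be the number of indices $k\ge1$ with $S_k\ge-1$ that precede the $m$th index with $S_k<-1$. Then $d_\delta EF_\delta(m)\le Cm^{1/2}$.*

PROOF. A step $\xi$ of the walk has mean $\mu=z\tau_\delta$, and $E\xi^2\le C$. By Assumption 2 there is a constant $\bar z>0$ such that $E\xi^+\ge c$ and $E\xi^-\ge c$ when $|z|\le\bar z$. Suppose for now that $|z|\le \bar z$.

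Let $T$ and $T'$ be the first indices $k\ge1$ with $S_k<0$ and $S_k\ge0$ respectively. Put $f_k=P(T>k)$, $f'_k=P(T'>k)$ and $p=P(T=\infty)$. Sparre Andersen's theorem ([3], XII.8) states that
$$P(\text{exactly $j$ of }S_1,\dots,S_k\text{ are negative})=f'_jf_{k-j}.\tag{4}$$
The Wiener–Hopf factorization ([3], XVIII.3) states that, for $0<q<1$,
$$1-qEe^{i\theta\xi}=\big(1-Eq^{T'}e^{i\theta S_{T'}}\big)\big(1-Eq^Te^{i\theta S_T}\big).$$
Put $\alpha=1-Eq^{T'}$, $\beta=1-Eq^T$, $h'=Eq^{T'}S_{T'}$ and $h=Eq^T|S_T|$. Comparing the coefficients of $1$, $\theta$ and $\theta^2$ gives
$$\alpha\beta=1-q,\qquad h'\beta-h\alpha=q\mu,\qquad 2hh'\le E\xi^2.$$
Since $h\ge qE\xi^-$ and $h'\ge qE\xi^+$, both lie in $[c,C]$ when $q\ge\frac12$. Also $\sum f'_kq^k=1/\beta$ and $\sum f_kq^k=1/\alpha$.

Take $q=1-1/(2m)$ in the identity $h(1-q)=h'\beta^2-q\mu\beta$. If $z\ge-m^{-1/2}$, this gives $\beta\ge cm^{-1/2}$. Next let $q\uparrow1$. If $z>0$, then $\alpha\to0$ and $\beta\to p$. If $z<0$, then $h\alpha\ge q|\mu|$. We obtain
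$$\sum_{j\le m}f'_j\le Cm^{1/2}\ \ (z\ge-m^{-1/2}),\qquad p\le Cz\ \ (z>0),\qquad ET\le C/|z|\ \ (z<0).\tag{5}$$

Cut the walk at its successive strict minima. Each piece begins with a step below $-c$ with probability at least $c$. So the expected number of pieces begun before the walk goes below $-1$ is at most $C$. Let $\nu$ be the first index with $S_\nu<-1$. Then $P(\nu=\infty)\le Cz$ if $z>0$, and $E\nu\le C/|z|$ if $z<0$.

For (a), restart the walk at $\nu$. By (4) and (5), the new walk has at most $m$ negative terms with probability $p\sum_{j\le m}f'_j\le Czm^{1/2}$. By the Hájek–Rényi inequality, $P(S_k<0\text{ for some }k>z^{-3})\le Cz$. This proves (a), which is trivial for $z>\bar z$.

For (b), suppose first that $|z|\le\min(\bar z,m^{-1/2})$. By (4), the restarted walk has its $m$th negative term after an expected time $ET\sum_{j<m}f'_j\le Cm^{1/2}/|z|$, which suffices.

For the remaining $z$ we use the Hsu–Robbins–Erdős inequality in the form of [10]. For sums $X_k$ of i.i.d. centered variables of variance $v$, it gives $\sum_kP(|X_k|\ge\varepsilon k)\le Cv/\varepsilon^2$ with $C$ absolute. Hence $\sum_kP(S_k\ge-1)\le C/z^2\le Cm^{1/2}/|z|$. □

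LEMMA 2. *Let $\ell_\delta$ be the least positive integer such that*
$$|r_\delta(l)+d_\delta|\le l^{-2/5}\quad\text{and}\quad B_\delta(l)\le2\tau_\delta l\qquad\text{for all }l\ge\ell_\delta,\tag{6}$$
$$\#\{l\le L^2:r_\delta(l)<-1/L\}>2L\qquad\text{for all real }L\ge\ell_\delta.\tag{7}$$
*Then $P(\ell_\delta>L)\le CL^{-1/6}$. With probability 1, the largest $\ell_\delta$ among the policies tried by time $n$ is $n^{o(1)}$.*

PROOF. Apply Kolmogorov's inequality to $R_\delta(l)-g^\delta B_\delta(l)$ and $B_\delta(l)-\tau_\delta l$. It shows that (6) fails somewhere in $[2^j,2^{j+1}]$ with probability at most $C2^{-j/5}$.

Now apply Lemma 1(a) with $z=L^{-2/3}$ and $m=4L$, where $L=2^j$. It shows that (7) fails somewhere in $[L,2L]$ with probability at most $CL^{-1/6}$.

Summing over $j$ gives the tail bound. Thus $\ell_\delta\le\delta^7$ for all large $\delta$, and a policy tried by time $n$ has $\delta\le s(n)$. □

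LEMMA 3. *Fix $0<b<1$. With probability 1, the following hold for all large $n$ and all $\delta$ with $N_\delta(n)\le n^b$.*

(a) *If $n\le n'\le n^2$ and $M(i)\ge-n^{-b}$ for $n\le i<n'$, then $N_\delta(n')\le n^{2b}$.*

(b) *If $n\le n'$ and $M(i)\ge-i^{-b}$ for $n\le i<n'$, then $N_\delta(n')\le (n')^{2b}$.*

PROOF. For (a), we may suppose that $\delta$ is tried by time $n^2$. Then $L=n^b$ exceeds both $\ell_\delta$ and $s(n^2)$. By (7), more than $L$ counts in $(L,L^2]$ have rate below $-1/L$. By (B), $\delta$ cannot pass them all. For (b), apply (a) at $n,n^2,n^4,\dots$. □

Let $A$ be the event that, for some $a>0$, $M(n)\ge-n^{-a}$ for all large $n$.

*Almost every path in $A$ settles.* Take any small rational $b\le a/3$, and a large time $t$. Finitely many policies are tried by time $t$. A nonoptimal one among them is freely chosen only finitely often, since its rate has a negative limit. Every later policy has $N_\delta(i)\le i^{2b}$ for all $i\ge t$, by Lemma 3(b). As $b$ is arbitrary, nonoptimal policies are used in $n^{o(1)}$ cycles.

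If one of the later policies leads at time $i$ with count $l$, then (6) gives
$$R_\delta(l)=M(i)B_\delta(l)\ge-Ci^{2b-a}\ge-1.$$
So it has at most $F_\delta(s_\delta(n))$ free cycles by time $n$. Therefore $\rho(n)-\rho_0(n)\le O(1)+G(n)$, where
$$G(n)=\sum d_\delta\tau_\delta F_\delta(s_\delta(n))$$
is summed over the nonoptimal policies tried by time $n$. The sequence $G$ is nondecreasing, and $EG(n)\le CW(n)$ by Lemma 1(b). At the last $n$ with $W(n)\le2^j$, we have $P(G(n)>j^22^j)\le C/j^2$. The Borel–Cantelli lemma gives (1).

*Almost every path outside $A$ satisfies* (2). For each $0<a<1/3$ there are infinitely many $n$ with $M(n)<-n^{-a}$. At such a time, (6) shows that every policy with count at least $n^{0.9}$ has gap at least $n^{-a}/2$. These policies account for all but $s(n)n^{0.9}$ cycles. Hence $cn^{1-a}\le\rho(n)\le Cn$.

## 4. Proof of the criterion.

Call a time $n$ *regular* if its leader has count at least $n^{0.9}$. In that case let $z_n$ be the leader's gap plus $n^{-1/3}$. By (6), every large regular $n$ satisfies
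$$M(n)\le-z_n+2n^{-1/3},\qquad M(i)\ge-z_n\quad\text{for all }i\ge n.\tag{8}$$

The cycle after an irregular time $i$ either is forced or increases a count smaller than $i^{0.9}$. So at most $n^{0.9+o(1)}$ times up to $2n$ are irregular. Hence every interval $[n,n+n^{0.95}]$ contains a regular time, once $n$ exceeds a constant depending only on the schedule.

**Sufficiency.** Let $\sigma$ be optimal and satisfy (3). Constants may now depend on the program and the schedule. Take $K\ge\sigma$ and $C_0$ such that
$$\sum_{\delta>K}s_\delta(n)^{1/2}\le C_0s_\sigma(n)^{1/2}\quad\text{for all }n.$$
Fix $0<u\le1$ with $CC_0u\le\frac12$, where $C$ is the constant of Lemma 1(a). Put
$$m(z)=\lfloor(u/z)^2\rfloor,\qquad Y(l)=\inf_{k\ge l}r_\sigma(k).$$

Let $\mathscr F_n$ be generated by the first $n$ cycles, and $\mathscr G_n$ by these together with all the outcomes of $\sigma$. Every outcome is eventually observed. Lévy's zero-one law therefore gives the following fact for either filtration: almost surely on $\{\limsup P(E_n\mid\mathscr F_n)>0\}$, infinitely many of the events $E_n$ occur.

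Call $n$ an *opening* if there is a $z\ge n^{-1/10}$ with $s_\sigma(n)<m(z)$ such that one of the following holds.

(I) $\sigma$ leads at time $n$, and $M(n)=Y(N_\sigma(n))=-z$.

(II) $n$ is regular, $z=z_n$, and $Y(m(z))\ge-z/4$.

If both apply, we use (I). Whether $n$ is an opening, and the value of $z$, are determined by $\mathscr G_n$. Note that $z\to0$ along openings. At a large opening of either kind, $M(n)\le-z+2n^{-1/3}$ and $M(i)\ge-z$ for all $i\ge n$.

LEMMA 4. *Almost every path with infinitely many openings lies in $A$.*

PROOF. At an opening $n$, let $n'>n$ be the cycle in which $\sigma$ is forced for the $m(z)$th time. Let $\mathscr C$ consist of the policies $\delta>K$ that are tried by time $n'$ and have $R_\delta+zB_\delta\le1$ at time $n$. This sum is 0 for a policy not yet tried.

Let $E_n$ be the event that $n$ is an opening and the following holds for every $\delta\in\mathscr C$: the partial sums of $U+zV$ over its unused outcomes are below $-1$ at more than $s_\delta(n')$ of their first $z^{-3}$ indices. Since $g^\delta\le0$, Lemma 1(a) shows that at an opening
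$$P(E_n^c\mid\mathscr G_n)\le Cz\sum_{\delta>K}s_\delta(n')^{1/2}\le CC_0u\le\tfrac12.$$
So $E_n$ occurs for arbitrarily large $n$. Take such an $n$, and put $n^*=n'+\lceil(n')^{0.95}\rceil$. No cycle in $(n',n^*]$ is forced. By (B), each member of $\mathscr C$ is used at most $z^{-3}\le n^{0.3}$ times in $(n,n^*]$.

Now let $\delta$ be a nonoptimal policy tried by time $n'$.

Suppose first that $d_\delta<z/2$. Then $\delta>K$, because $z$ is small. If $\delta$ has been tried by time $n$, its rate then is at most $M(n)$, and so differs from $-d_\delta$ by at least $z/3$. By (6),
$$N_\delta(n)\le\max\big(\ell_\delta,(3/z)^{5/2}\big)\le Cn^{1/4}.$$
Hence $R_\delta+zB_\delta\le2n^{-1/3}B_\delta\le1$ at time $n$. Thus $\delta\in\mathscr C$ whether or not it has been tried, and $N_\delta(n^*)\le n^{1/3}$.

Suppose next that $d_\delta\ge z/2$. In case (I), either $\delta\in\mathscr C$, or $\delta\le K$ and its rate stays below $-z$. In case (II), $M\ge-z/4$ from time $n'$ on. After that time $\delta$ cannot be freely chosen at a count above $\max(\ell_\delta,(4/z)^{5/2})$. In both cases $\delta$ is used at most $(n')^{1/3}$ times in $(n',n^*]$.

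The policy used most in $(n',n^*]$ is used at least $(n')^{0.95}/s(n')$ times, so it is optimal. Therefore $t=n^*$ has the following property:
$$\begin{gathered}\text{some optimal policy has count at least }t^{0.9}\text{ at time }t,\\ \text{and every nonoptimal }\delta\text{ has }N_\delta(t)\le t^{1/3}\text{ or }d_\delta\ge2t^{-1/3}.\end{gathered}\tag{9}$$

This property passes from $t$ to $t^2$. Indeed, (6) and (9) give $M(i)\ge-t^{-1/3}$ for $i\ge t$. A policy with $N_\delta(t)\le t^{1/3}$ then has $N_\delta(t^2)\le t^{2/3}$, by Lemma 3(a). A policy with $d_\delta\ge2t^{-1/3}$ has $N_\delta(t^2)\le t+s(t^2)$, by (6) and (B). So the policy with the largest count at time $t^2$, which is at least $t^{1.8}$, is optimal.

Iterating gives $M(i)\ge-i^{-1/6}$ for all $i\ge n^*$. □

LEMMA 5. *Almost every path outside $A$ has infinitely many openings.*

PROOF. Call a regular time $n$ *favorable* if, with $z=z_n$,
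$$z\ge n^{-1/10},\qquad N_\sigma(n)\le m(z)/2,\qquad R_\sigma(N_\sigma(n))\ge-1/z.$$
This is determined by $\mathscr F_n$.

At a late favorable time, the walk $R_\sigma+zB_\sigma/4$ is at least $-1/z$ and has at least $m(z)/2$ steps to go before count $m(z)$. For fixed $D$, the central limit theorem gives it a probability bounded away from 0 of exceeding $D/z$ at that count. By the Hájek–Rényi inequality, it then stays positive forever with probability at least $1-C/D$. So, given $\mathscr F_n$, a late favorable time is an opening with probability at least $c$. It is therefore enough to find infinitely many times that are either openings or favorable.

Fix $v>0$ with $v\le u/5$ and $12v^2\tau_\sigma\le1$. Call an integer $L$ *good* if
$$-vL^{-1/2}<Y(L)<Y(2L)<Y(3L)<-\tfrac12vL^{-1/2}.\tag{10}$$

Outside $A$, (6) shows that $N_\sigma(n)\le n^{1/400}$ for infinitely many $n$. At such a time put $L=\lfloor n^{1/100}\rfloor$. For large $n$, the reward and time so far credited to $\sigma$ are at most $L^{1/3}$ in absolute value.

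Given any such history, the vector $(L^{1/2}Y(kL))_{k=1,2,3}$ converges in law, uniformly in the history, to a positive multiple of
$$\Big(\inf_{t\ge k}w(t)/t\Big)_{k=1,2,3},$$
where $w$ is Brownian motion. This follows from Donsker's theorem, with the Hájek–Rényi inequality for the tail. By time inversion, the limit consists of the minima of a Brownian motion over $[0,1]$, $[0,\frac12]$ and $[0,\frac13]$. So (10) has conditional probability at least $c$. Hence there are arbitrarily large good $L$ for which the count of $\sigma$ reaches $L$ only after time $L^{100}$.

Take such an $L$. The infima $Y(L)$ and $Y(2L)$ are attained at counts $l_1\in[L,2L)$ and $l_2\in[2L,3L)$. If $\sigma$ leaves either count by a free choice, the preceding time is an opening of kind (I).

Otherwise it leaves both by forced choices. By Assumption 3 there is a regular time $n$ between these two cycles. Then $L\le N_\sigma(n)\le3L$ and $M(n)\ge Y(L)$, so (8) gives $z_n\le2vL^{-1/2}$. It follows that
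$$m(z_n)\ge6L,\qquad R_\sigma(N_\sigma(n))\ge-6v\tau_\sigma L^{1/2}\ge-1/z_n .$$
Thus $n$ is favorable unless $z_n<n^{-1/10}$.

In that case let $n'$ be the first later regular time with $z_{n'}\ge(n')^{-1/10}$. For $n<i\le n'$, the last regular time before $i$ is at least $i/2$. So (8) gives $M(i)\ge-2i^{-1/10}$ for $n\le i\le n'$. In particular, $n'$ is finite outside $A$. Lemma 3(b) with $b=1/50$ gives $N_\sigma(n')\le(n')^{1/25}$, and (8) gives $z_{n'}\le3(n')^{-1/10}$. With (6), these bounds show that $n'$ is favorable. □

Lemmas 4 and 5 give $P(A)=1$. Moreover $W(n)\le(K+C_0)s(n)^{1/2}$.

**Necessity.** Suppose that $\sigma$ violates (3). We construct a one-state program with $V=1$ and normal rewards of variance 1. Action $\sigma$ has mean 0, and the other means lie in $[-1,0)$.

Let $i_0$ be the first cycle in which an action other than $\sigma$ is forced. Choose $\kappa$ so that, whatever these means are, the following event has probability at least $\frac34$: the rate of that action never falls below $-\kappa$, and (6) holds for all $\delta\ne\sigma$ and $l\ge\kappa\delta^7$.

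Fix a small $\eta>0$ and a forced cycle $t_0$ that is large in terms of $\sigma$, $\kappa$ and the schedule. Put $y_0=1$. We choose forced cycles $t_1<t_2<\cdots$ in turn. Let $I_r$ be the set of actions first tried in $(t_{r-1},t_r]$, and let $y_r=\eta2^{-r}s_\sigma(t_r)^{-1/2}$. Since (3) fails and $s(n)=n^{o(1)}$, we can arrange that
$$y_r\sum_{\delta\in I_r}s_\delta(t_r)^{1/2}\ge8r,\qquad t_r^{-1/24}\le y_r\le\min(y_{r-1}/4,\ 1/t_{r-1}).\tag{11}$$
Let $I_0$ consist of the actions other than $\sigma$ tried by time $t_0$. Give every action in $I_r$ the gap $2y_{r+1}$. Put $t_r^+=t_r+\lceil t_r^{0.95}\rceil$. No cycle in $(t_r,t_r^+]$ is forced.

Let $r\ge1$ and $\delta\in I_r$, so that $g^\delta\ge-y_r/2$. Embed its centered rewards in a Brownian motion and invert time. With $Z$ standard normal, this gives
$$P\Big(\inf_{l\ge m}r_\delta(l)<-y_r\Big)\le P\big(|Z|>y_rm^{1/2}/2\big)\le\exp(-y_rm^{1/2}/4).$$
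Take $m=s_\delta(t_r)$. By independence and (11), outside an event of probability $e^{-2r}$, some action of $I_r$ keeps its rate at least $-y_r$ from time $t_r$ on. So with probability at least $\frac12$, this holds for every $r\ge1$ and the event defining $\kappa$ occurs. These requirements do not involve the rewards of $\sigma$.

On the rewards of $\sigma$ we impose three requirements. First, (7) holds for all $L\ge t_0^{1/8}$. Second, for every $r\ge1$,
$$\#\{l\le y_r^{-3}:r_\sigma(l)<-3y_r\}>2/y_r+s_\sigma(t_r).\tag{12}$$
Third, $r_\sigma(l)<-\kappa$ for all $l\le t_0^+$.

By Lemma 1(a), (12) fails with probability at most $C(y_r^{1/2}+\eta2^{-r})$, with $C$ absolute. Together with Lemma 2, this shows that the first two requirements hold with probability at least $\frac12$. The third has positive probability. All three are decreasing events in the independent rewards of $\sigma$, and such events are positively correlated by Harris's inequality [6]. Hence all our requirements hold together with positive probability.

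We show by induction on $i$ that they imply $N_\sigma(i)\le i^{3/4}$ for all $i\ge t_0$. Suppose this holds up to time $i\ge t_r^+$. There is a regular time $j$ with $\max(t_r,i/2)\le j\le i$, and its leader is not $\sigma$. If $r\ge1$, then $M(j)\ge-y_r$, so the leader's gap is at most $y_r+j^{-1/3}<2y_r$. The gap is therefore at most $2y_{r+1}$, which is also true for $r=0$. By (8),
$$M(i)\ge-2y_{r+1}-2i^{-1/3}.\tag{13}$$

The third requirement starts the induction, since it gives $N_\sigma(t_0^+)\le i_0+s(t_0)\le t_0^{1/8}$. Suppose that $N_\sigma(t_r^+)\le t_r^{1/8}$. Put $y=y_{r+1}$ and $t'=\lceil y^{-4}\rceil$, so that $t_r^+<t'<t_{r+1}$ by (11).

For $t_r^+\le i<t'$, (13) gives $M(i)\ge-i^{-1/8}$. The first requirement and the proof of Lemma 3 then give $N_\sigma(i)\le i^{1/4}$ up to time $t'$. In particular, $N_\sigma(t')\le2/y$.

For $t'\le i\le t_{r+1}^+$, (13) gives $M(i)\ge-3y$. By (12) and (B),
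$$N_\sigma(i)\le y^{-3}\le\min\big(i^{3/4},\,t_{r+1}^{1/8}\big).$$
This completes the induction. Since $\sigma$ is the only optimal action, such a path does not settle.

The results of the last two sections may be collected as follows.

THEOREM. *Let Assumptions 1, 2 and 3 hold.*

(i) *With probability 1, the path either settles or satisfies* (2). *If $\Lambda$ contains no optimal policy, then* (2) *holds with probability 1.*

(ii) *If some optimal policy $\sigma$ satisfies* (3), *then with probability 1 the path settles and*
$$\rho(n)=\rho_0(n)+O\big(s(n)^{1/2}\log^2s(n)\big).$$

(iii) *If $\sigma$ violates* (3), *there is a one-state program with unit times and normal rewards of variance 1 in which $\sigma$ is the only optimal action and, with positive probability,* (2) *holds and $N_\sigma(n)\le n^{3/4}$ for all large $n$.*

## 5. Remarks.

Without Assumption 2, no schedule satisfying Assumption 3 always settles on an optimal policy. In the last construction, make the rewards of the actions other than $\sigma$ constant. The requirements on those actions then hold surely as soon as each $I_r$ is nonempty. The first inequality of (11), which was the only use of the failure of (3), is no longer needed.

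Part (i) applies however fast the gain rates in $\Lambda$ approach $g^*$. If none attains it, the loss is nearly linear infinitely often.

We do not know whether the spacing in Assumption 3 can be replaced by the bound $s(n)=O(\log n)$ alone, which permits clusters of forced cycles. Part (ii) is an almost sure statement. It gives no bound on the time taken to settle or on the expected loss.

## 6. Examples.

In each example the forced cycles are spaced as in Assumption 3.

(i) *Fixed shares.* Let $\pi_\delta>0$ sum to 1. List the pairs $(\delta,k)$, $k\ge1$, in increasing order of $k/\pi_\delta$, and force the policies in that order. Then $s_\delta(n)\le C\pi_\delta s(n)$ and $s_\delta(n)/s(n)\to\pi_\delta$. So (3) holds, for one $\sigma$ or for all, exactly when
$$\sum_\delta\pi_\delta^{1/2}<\infty.$$
Shares proportional to $\delta^{-p}$ satisfy this if and only if $p>2$.

(ii) *Two simple orders.* Force $\delta$ in the $j$th forced cycle when $j$ is an odd multiple of $2^{\delta-1}$. This gives $1,2,1,3,1,2,1,4,\dots$, and (3) holds for every $\sigma$. For the order $1;\,1,2;\,1,2,3;\dots$, the sum in (3) is of order $k$ after $k$ rounds, so (3) fails for every $\sigma$.

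(iii) *Age replacement.* As in [4], let $\Lambda$ be a countable dense set of planned ages in $[b,\infty]$, where $b>0$. Planned replacement costs $c_1>0$, and failure costs $c_2>c_1$. Suppose the lifetime $X$ has a continuous distribution with finite variance, and $P(X<b)>0$.

Assumption 1 is clear. Also $|g^\delta|\ge c_1/EX$, so
$$E|U-g^\delta V|\ge\frac{c_1}{EX}\,\inf_xE\big(|X-x|;\,X<b\big)>0,$$
which is Assumption 2.

If $\Lambda$ contains no optimal age, then (2) holds with probability 1 in whatever order the ages are forced. If it contains one, the first order in (ii), with $n_j=2^{j-1}$, gives loss $O(\log n)$ with probability 1, although the other gain rates accumulate at $g^*$. This is the case for exponential lifetimes when $\infty\in\Lambda$.
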